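# ON THE EXACT SMOOTHNESS CONDITIONS FOR THE BROYDEN AND BFGS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a concave modulus of continuity $\omega$, let $(D_p)$ be the condition that $\omega(t)^p/(t\log(1/\omega(t)))$ is integrable at zero. In each dimension $n\ge2$, Broyden's method with unit steps is locally convergent at the regular zeros of all operators whose derivative has modulus $\omega$ if and only if $(D_2)$ holds. In each dimension $n\ge4$, the BFGS method converges Q-superlinearly for all strongly convex functions whose Hessian has modulus $\omega$ if and only if $(D_3)$ holds. Here the line search is exact, or is a Wolfe search that tries the unit step first. In particular, continuity of the derivative is not enough for either conclusion. Both conditions are sufficient in every finite dimension. The sufficiency of $(D_3)$ rests on an estimate showing that the BFGS matrices deteriorate only at third order in the errors of the secant data.

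2020 *Mathematics Subject Classification.* 65H10, 65K05, 90C53, 49M15.

*Key words and phrases.* Newton-like method, Broyden's method, BFGS method, superlinear convergence, modulus of continuity.

## 1. Introduction

We ask how much smoothness a Newton-like method needs in order to find a regular solution $x^*$ of the equation
$$F(x)=0, \tag{1.1}$$
where $F$ maps an open subset of $\mathbb R^n$ into $\mathbb R^n$. Norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

Consider the Newton-like method (NLM)
$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kB_k^{-1}F(x_k)\qquad(k\ge0), \tag{1.2}$$
where $\alpha_k>0$, and put $y_k=F(x_{k+1})-F(x_k)$.

Special cases:

(1) Newton's method has $\alpha_k=1$ and $B_k=F'(x_k)$.

(2) Broyden's method [4] has $\alpha_k=1$ and
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k}. \tag{1.3}$$

(3) The convex Broyden class starts from a symmetric positive definite $B_0$ and uses
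$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\nu_k(s_k^TB_ks_k)w_kw_k^T,\qquad w_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}, \tag{1.4}$$
with $\nu_k\in[0,1]$. The choice $\nu_k=0$ is the BFGS method, and $\nu_k=1$ is the DFP method. Positive definiteness is preserved when $y_k^Ts_k>0$.

When $F=\nabla f$, we also consider two line searches.

**(E)** $\alpha_k$ minimizes $f$ along the search direction.

**(W)** For fixed $0<\beta_1<1/2$ and $\beta_1<\beta_2<1$, the step satisfies
$$f(x_{k+1})\le f(x_k)+\beta_1F(x_k)^Ts_k,\qquad F(x_{k+1})^Ts_k\ge\beta_2F(x_k)^Ts_k,$$
and $\alpha_k=1$ whenever this value satisfies both inequalities.

Newton's method is locally and superlinearly convergent as soon as $F'$ is continuous. Argyros and Ren [2] treat a method in which $B_k$ is a Gateaux derivative plus a divided difference. They obtain convergence from small bounds on the oscillation of these two terms, with no modulus of continuity. It is natural to ask whether a modulus can also be dispensed with when $B_k$ is updated, as in (1.3) and (1.4), instead of being recomputed.

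The classical theorems for these updates assume a Lipschitz or Hölder condition on $F'$ at $x^*$; see Powell [13], [14], Broyden, Dennis and Moré [5], and Dennis and Moré [7]. Byrd and Nocedal [6] require summability of the relative errors in the secant data. Griewank studied damped Broyden-like methods on Lipschitz problems [10], and proved R-superlinear convergence of BFGS when the gradient is strictly differentiable at the minimizer [11]. The weakest modulus that we know to have been used for Q-superlinear convergence is the square-Dini condition $\int_0\omega(t)^2\,dt/t<\infty$, in the work of An [1] on a BFGS-accelerated iteration.

We determine the exact conditions. They are
$$\int_0\frac{\omega(t)^p}{t\,\log(1/\omega(t))}\,dt<\infty, \tag{$D_p$}$$
where $\omega$ is a concave modulus and the integral is taken near zero, with $p=2$ for Broyden's method and $p=3$ for BFGS.

- Under $(D_2)$, Broyden's method is locally Q-superlinearly convergent (Theorem 2.3). If $(D_2)$ fails and $n\ge2$, its iterates can be unbounded, although it starts arbitrarily near the solution with the exact Jacobian (Theorem 3.2).
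- Under $(D_3)$, BFGS with (E) or (W) converges Q-superlinearly on strongly convex $C^2$ functions, from any starting point and any positive definite initial matrix (Theorem 2.7). A local version holds for the whole class (1.4) with unit steps (Theorem 2.5). If $(D_3)$ fails and $n\ge4$, BFGS can fail to be Q-superlinear under each of these step rules (Theorem 3.3).

For $\omega(t)=(\log(1/t))^{-a}$, the square-Dini condition asks for $a>1/2$, whereas the true threshold for BFGS is $a>1/3$. The gain comes from using the fact that the residual of one update determines the direction of the next step.

## 2. Convergence analysis of (NLM)

**Definition 2.1.** A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at zero. We call $F$ *$\omega$-differentiable at its zero $x^*$*, with derivative $A$, if
$$\|F(x)-A(x-x^*)\|\le\omega(\|x-x^*\|)\,\|x-x^*\|\quad\text{near }x^*. \tag{2.1}$$

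Condition (2.1) holds if $F'$ has modulus $\omega$, but it requires no differentiability away from $x^*$. Condition $(D_p)$ is unchanged when $\omega(t)$ is replaced by $C\omega(C't)$, so linear changes of variables are harmless.

Termination at $x^*$ counts as Q-superlinear convergence, and we disregard this case in the proofs. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.2.** *Let $\omega$ be a modulus and $p>0$.*

(a) *Assume $(D_p)$. For all $K,\gamma>0$ there is $r>0$ with the following property. If $r\ge t_0\ge\dots\ge t_{N+1}>0$ and $t_{k+1}\le K\mu_kt_k$ for $k\le N$, then*
$$\sum_{k=0}^N\omega(t_k)^p\le\gamma\Big(1+\sum_{k=0}^N\mu_k^p\Big).$$

(b) *Assume that $(D_p)$ fails. For all $c\in(0,1)$ and $M\ge1$ there is a nonincreasing sequence $\varepsilon_j\to0$ with $\sum\varepsilon_j^p=\infty$ and*
$$0<\varepsilon_j\le c\min\{1,\omega((\varepsilon_1\cdots\varepsilon_j)^M)\}.$$

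*Proof.* For large $m$ put $T_m=\min\{t:\omega(t)=2^{-m}\}$ and $L_m=\log(T_{m-1}/T_m)$. On $[T_m,T_{m-1})$ we have $2^{-m}\le\omega<2^{1-m}$. Hence $(D_p)$ is equivalent to $\sum2^{-pm}L_m/m<\infty$.

(a) The indices with $\mu_k\ge\omega(t_k)^{1/2}$ contribute at most $\omega(r)^{p/2}\sum\mu_k^p$. For small $r$, every other index satisfies $t_{k+1}\le\omega(t_k)^{1/3}t_k$. So at most $1+CL_m/m$ of these have $t_k\in[T_m,T_{m-1})$. They contribute at most
$$\sum_{m:\,T_m\le r}2^{p(1-m)}(1+CL_m/m),$$
which tends to zero with $r$.

(b) Choose $m_0$ with $T_{m_0-1}\le1$ and $2^{-m_0}\le c$. For $m=m_0,m_0+1,\dots$, list the number $c2^{-m}$ exactly $\lfloor L_m/(2Mm)\rfloor$ times. The resulting sequence has $\sum\varepsilon_j^p=\infty$. If $\varepsilon_j=c2^{-m}$, then
$$(\varepsilon_1\cdots\varepsilon_j)^M\ge\exp(-L_{m_0}-\dots-L_m)\ge T_m,$$
which gives the required inequality. $\square$

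We shall always normalize the problem so that $x^*=0$ and $A=I$, and write
$$u_k=\frac{s_k}{\|s_k\|},\qquad \delta_k=\frac{\|y_k-s_k\|}{\|s_k\|},\qquad \lambda_k=\frac{\|y_k-B_ks_k\|}{\|s_k\|}.$$

Suppose that (2.1) holds, $\alpha_k=1$, $\|B_k-I\|\le1/8$, and $x_k$ is near zero with $\omega(\|x_k\|)\le1/8$. Then $\|s_k\|\le\frac97\|x_k\|$. The identities $x_{k+1}=x_k-F(x_k)-(B_k-I)s_k$ and $F(x_{k+1})=y_k-B_ks_k$ now give
$$\|x_{k+1}\|\le\tfrac12\|x_k\|,\qquad \delta_k\le3\omega(\|x_k\|),\qquad \|x_{k+1}\|\le2\lambda_k\|x_k\|. \tag{2.2}$$

We begin with Broyden's method. The proof combines Lemma 2.2 with the classical Frobenius norm identity for (1.3).

**Theorem 2.3.** *Assume $(D_2)$, and let $F$ satisfy (2.1) with $A$ invertible. If $x_0$ is sufficiently near $x^*$ and $\|A^{-1}B_0-I\|_F\le1/16$, then Broyden's method is well defined and converges Q-superlinearly to $x^*$.*

*Proof.* Replace $F$ and $B_k$ by $A^{-1}F$ and $A^{-1}B_k$, and put $E_k=B_k-I$. We have
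$$E_{k+1}=E_k(I-u_ku_k^T)+(y_k-s_k)u_k^T/\|s_k\|.$$
Since $\lambda_k\le\|E_ku_k\|+\delta_k$, it follows that
$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\|E_ku_k\|^2+\delta_k^2\le\|E_k\|_F^2-\tfrac12\lambda_k^2+2\delta_k^2.$$
Suppose that $\|E_k\|_F\le1/8$ for $k\le N$. By (2.2) and Lemma 2.2(a), for $x_0$ in a ball independent of $N$,
$$\|E_{N+1}\|_F^2+\frac12\sum_{k=0}^N\lambda_k^2\le\frac1{256}+\frac1{256}\Big(1+\sum_{k=0}^N\lambda_k^2\Big).$$
Thus $\|E_{N+1}\|_F\le1/8$. By induction $\sum\lambda_k^2<\infty$, and (2.2) completes the proof. $\square$

We turn to (1.4). For $t>0$ define
$$\psi(t)=t-1-\log t,\qquad \tau(t)=\frac{t-1}{t+1},\qquad \varphi(t)=\int_1^t|\tau(s)|\,\psi'(s)\,ds.$$
Put $\Phi(B)=\operatorname{tr}\varphi(B)\ge0$ for symmetric positive definite $B$. The function $\operatorname{tr}\psi(B)$ is the potential of Byrd and Nocedal [6]. Our $\varphi$ behaves like $\psi$ at $0$ and $\infty$, but vanishes to third order at $1$.

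The next lemma is the main estimate. It needs no bound on the condition number of $B_k$.

**Lemma 2.4.** *There is $c_0=c_0(n)>0$ such that, for each $c\in(0,c_0]$, there are $\eta\in(0,1/10]$ and $C_0$ with the following property. If, in (1.2) and (1.4),*
$$\lambda_k,\ \lambda_{k+1},\ \delta_k,\ \delta_{k+1}\le\eta\qquad\text{and}\qquad|\alpha_k-1|\le2\lambda_k,$$
*then*
$$\Phi(B_{k+1})-\Phi(B_k)\le-2c\lambda_k^3+c\lambda_{k+1}^3+C_0(\delta_k^3+\delta_{k+1}^3). \tag{2.3}$$

*Proof.* Drop the index $k$, and write $+$ for $k+1$. Put $y=y_k/\|s_k\|$ and $z=Bu$. Then $B_+u=y$, $\|y-z\|=\lambda$, and
$$\|(B_+-I)u\|=\delta,\qquad a:=\|(B_+-I)u_+\|\le\lambda_++\delta_+\le2\eta.$$
By (1.2) at the indices $k$ and $k+1$, there is $\beta>0$ with
$$F(x_{k+1})/\|s_k\|=y-z/\alpha=-\beta B_+u_+. \tag{2.4}$$
The middle expression has norm at most $C\lambda$, so $\beta\le C\lambda$. Moreover $z=\alpha B_+(u+\beta u_+)$.

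**The first-order term.** Substitute these expressions for $y$ and $z$ into (1.4). Both $y^Tu$ and $z^Tu$ lie in $[4/5,6/5]$, and they differ by at most $\lambda$. Hence
$$B_+-B=B_+\big[h_1uu^T+h_2(uu_+^T+u_+u^T)+h_3u_+u_+^T\big]B_+,$$
with $|h_1|,|h_2|\le C\lambda$ and $|h_3|\le C\lambda^2$. Since $|t^2\varphi'(t)|\le(t-1)^2$, for all vectors $v,v'$ we have
$$|v^TB_+\varphi'(B_+)B_+v'|\le\|(B_+-I)v\|\,\|(B_+-I)v'\|.$$
Consequently,
$$\operatorname{tr}\big(\varphi'(B_+)(B_+-B)\big)\le C(\lambda\delta^2+\lambda\delta a+\lambda^2a^2). \tag{2.5}$$

**The remainder.** In terms of $\tau$ we have $\varphi'=2\tau|\tau|/(1+\tau)$. Thus $d\varphi'/d\tau\ge\frac32|\tau|$, while $dt/d\tau\ge\frac12$. Integrating twice gives
$$\varphi(b)-\varphi(b')-\varphi'(b')(b-b')\ge\tfrac1{16}|\tau(b)-\tau(b')|^3\qquad(b,b'>0).$$
Let $b_i$ and $b_j'$ be the eigenvalues of $B$ and $B_+$. Let $\pi_{ij}$ be the squared inner products of corresponding orthonormal eigenvectors. The matrix $(\pi_{ij})$ is doubly stochastic, so Hölder's inequality yields
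$$\begin{aligned}R&:=\Phi(B)-\Phi(B_+)-\operatorname{tr}\big(\varphi'(B_+)(B-B_+)\big)\\&\ge\frac1{16}\sum_{i,j}\pi_{ij}|\tau(b_i)-\tau(b_j')|^3\ge\frac{\|\tau(B)-\tau(B_+)\|_F^3}{16\sqrt n}.\end{aligned}$$

Write $y-z=B_+v$, where $v=(1-\alpha)u-\alpha\beta u_+$. Then $\|(B_+-I)v\|\le C\eta\lambda$. Hence $\|v\|\ge(1-C\eta)\lambda$ and $\|\tau(B_+)v\|\le C\eta\lambda$. The resolvent identity gives
$$\big(\tau(B_+)-\tau(B)\big)(u+z)=2(I+B_+)^{-1}(B_+-B)u=v+\tau(B_+)v.$$
For small $\eta$ the right side has norm at least $\lambda/2$. Since $\|u+z\|\le3$, we obtain $R\ge3c_0\lambda^3$, with $c_0$ depending only on $n$.

Finally, $\lambda^2a^2\le2\eta\lambda^2(\lambda_++\delta_+)$. By Young's inequality, if $\eta$ is small in terms of $c$, the right side of (2.5) is at most $c(\lambda^3+\lambda_+^3)+C_0(\delta^3+\delta_+^3)$. Subtracting $R$ proves (2.3). $\square$

**Theorem 2.5.** *Assume $(D_3)$, and let $F$ satisfy (2.1) with $A$ symmetric positive definite. If $x_0$ is sufficiently near $x^*$ and the symmetric matrix $B_0$ is sufficiently near $A$, then (1.2), (1.4), with $\alpha_k=1$ and any $\nu_k\in[0,1]$, is well defined and converges Q-superlinearly to $x^*$.*

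*Proof.* The method is invariant under the substitutions $x\mapsto A^{1/2}(x-x^*)$, $F\mapsto A^{-1/2}F$ and $B\mapsto A^{-1/2}BA^{-1/2}$. So let $x^*=0$ and $A=I$.

Choose $c\le c_0$ such that $8c\|B-I\|^3\le\Phi(B)$ whenever $\|B-I\|\le1/2$. Take $\eta$ from Lemma 2.4. Fix $\rho>0$ small compared with $\eta$, and require $3\omega(\|x_0\|)\le\rho$ and $\|B_0-I\|\le\rho$.

Suppose that $\|B_k-I\|\le\rho$ for $k\le N$. Then $\delta_N\le\rho$ and $\lambda_N\le2\rho$. Thus $B_{N+1}$ is defined, and (1.4) gives $\|B_{N+1}-I\|\le C\rho\le\eta/2$. Therefore (2.2) holds for $k\le N+1$, and (2.3) holds for $k\le N$. Also,
$$c\lambda_{N+1}^3\le4c\|B_{N+1}-I\|^3+4c\delta_{N+1}^3\le\tfrac12\Phi(B_{N+1})+4c\delta_{N+1}^3.$$
Summing (2.3), we get
$$\tfrac12\Phi(B_{N+1})+c\sum_{k=0}^N\lambda_k^3\le\Phi(B_0)+C\sum_{k=0}^N\omega(\|x_k\|)^3\le c\rho^3\Big(2+\sum_{k=0}^N\lambda_k^3\Big).$$
The last inequality holds by Lemma 2.2(a), once $x_0$ and $B_0$ lie in sufficiently small neighborhoods that do not depend on $N$. It follows that $\|B_{N+1}-I\|\le\rho$. By induction $\sum\lambda_k^3<\infty$, and (2.2) applies. $\square$

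For arbitrary starting data we need an estimate that holds at every step.

**Lemma 2.6.** *There are $c_1,C_1>0$, depending only on $n$, such that every BFGS update with $\delta_k\le1/2$ satisfies*
$$\Phi(B_{k+1})-\Phi(B_k)\le-c_1\min\{\lambda_k,1\}^3+C_1\delta_k.$$

*Proof.* Keep the notation of Lemma 2.4. Put $q=z^Tu$, $M=B-zz^T/q$ and $\bar B=M+uu^T$. The matrix $M$ is positive semidefinite with kernel $\mathbb Ru$, and $B_+=M+yy^T/(y^Tu)$. Hence $\|B_+-\bar B\|\le C\delta$ and $\det B_+=(y^Tu)\det\bar B$. The function $\varphi+\log$ is Lipschitz on $(0,\infty)$, so Weyl's inequality gives
$$\Phi(B_+)\le\Phi(\bar B)+C\delta. \tag{2.6}$$

Next we use the monotonicity of eigenvalues observed by Fletcher [9]. The eigenvalues of $M$ and $B$ interlace:
$$0=m_1\le b_1\le m_2\le\dots\le m_n\le b_n.$$
Those of $\bar B$ are $1,m_2,\dots,m_n$. Let $l$ be the last index with $m_l<1$. Pair $m_i$ with $b_{i-1}$ for $2\le i\le l$, pair $1$ with $b_l$, and pair $m_i$ with $b_i$ for $i>l$. In each pair $(\bar b,b)$, the number $\bar b$ lies between $1$ and $b$. Thus $\varphi(\bar b)\le\varphi(b)$.

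Put $\zeta=\min\{\|z-u\|,1\}$. We have
$$\operatorname{tr}\psi(B)-\operatorname{tr}\psi(\bar B)=\frac{\|z\|^2}q-1-\log q=\psi(q)+\frac{\|z-qu\|^2}q\ge\frac{\zeta^2}4,$$
as one sees by treating $q\le2$ and $q\ge2$ separately. Some pair therefore has $\psi(b)-\psi(\bar b)\ge\zeta^2/(4n)$. At least half of this increase takes place where $\psi\ge\zeta^2/(8n)$, and there $|\tau|\ge\zeta/C$. Since $\varphi'=|\tau|\psi'$, we get $\Phi(B)-\Phi(\bar B)\ge c_1\zeta^3$.

Combine this with (2.6) and with $\zeta^3\ge\min\{\lambda,1\}^3-3\delta$. $\square$

**Theorem 2.7.** *Assume $(D_3)$. Let $f\in C^2(\mathbb R^n)$ be strongly convex with minimizer $x^*$, and suppose that*
$$\|f''(x)-f''(x^*)\|\le\omega(\|x-x^*\|)\quad\text{near }x^*.$$
*Then, for every $x_0$ and every symmetric positive definite $B_0$, the BFGS method with (E) or (W) converges to $x^*$, and*
$$\sum_k\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^3<\infty.$$
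*With (E), the same holds for every member of the class (1.4).*

*Proof.* Normalize so that $x^*=0$, $f(0)=0$ and $f''(0)=I$.

Powell's theorem [14] states that BFGS with Wolfe steps converges to the minimizer of a strongly convex $C^2$ function. On the initial level set, exact steps are Wolfe steps for a sufficiently small $\beta_1$. So $x_k\to0$ under either rule.

The numbers $t_k=2\sqrt{f(x_k)}$ decrease. For large $k$ they satisfy $\|x_k\|\le t_k\le2\|x_k\|$, and hence $\delta_k\le\omega(t_k)$.

Put $c=\min\{c_0,c_1/3\}$, and take $\eta$ from Lemma 2.4. After decreasing $\eta$, we claim that for large $k$
$$\lambda_k\le\eta\quad\Longrightarrow\quad|\alpha_k-1|\le2\lambda_k. \tag{2.7}$$
Under (E), this follows from $\alpha_k=s_k^TB_ks_k/(y_k^Ts_k)$. Under (W), let $d=-B_k^{-1}F(x_k)$. Then $\|F(x_k)+d\|\le2\eta\|d\|$, and in particular $d$ is small. Taylor's formula shows that the three quantities
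$$\frac{F(x_k)^Td}{\|d\|^2},\qquad\frac{f(x_k+d)-f(x_k)}{\|d\|^2},\qquad\frac{F(x_k+d)^Td}{\|d\|^2}$$
are within $2\eta+o(1)$ of $-1$, $-1/2$ and $0$, respectively. For small $\eta$ the unit step is accepted. This proves (2.7).

Let $\mu_k=\min\{\lambda_k,1\}$. For all large $k$,
$$\Phi(B_{k+1})-\Phi(B_k)\le-2c\mu_k^3+c\mu_{k+1}^3+2C_0\omega(t_k)^3. \tag{2.8}$$
Indeed, if $\lambda_k,\lambda_{k+1}\le\eta$, this is Lemma 2.4. Otherwise $C_1\delta_k\le c\eta^3\le c(\mu_k^3+\mu_{k+1}^3)$, and it follows from Lemma 2.6.

We also have $t_{k+1}\le K\mu_kt_k$ for a constant $K$. For $\lambda_k\le\eta$ this follows from (2.4) and (2.7). For $\lambda_k>\eta$ it follows from $t_{k+1}\le t_k$.

Now sum (2.8) from a sufficiently large $k_0$, and apply Lemma 2.2(a):
$$c\sum_{k=k_0}^N\mu_k^3\le\Phi(B_{k_0})+c+\frac c2\Big(1+\sum_{k=k_0}^N\mu_k^3\Big).$$
Thus $\sum\mu_k^3<\infty$, which proves the assertion for BFGS.

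By Dixon's theorem [8], all members of (1.4) generate the same iterates under (E). This gives the last assertion. $\square$

## 3. Necessity of the conditions

Fix $\kappa\in(0,1)$. Both counterexamples are gradients $F=\nabla f$ of functions $f\in C^2(\mathbb R^n)$ such that
$$F(0)=0,\qquad F'(0)=I,\qquad\|F'(x)-F'(x')\|\le\kappa\min\{1,\omega(\|x-x'\|)\} \tag{3.1}$$
for all $x,x'$. Such an $f$ is strongly convex. We first construct the iterates, and then interpolate.

**Lemma 3.1.** *There is an absolute constant $c_2>0$ with the following property. Let $x_k\ne0$ be points such that, for any two different indices, the smaller norm is at most $2/3$ of the larger. Let the vectors $F_k$ satisfy*
$$\|F_k-x_k\|\le c_2\kappa\|x_k\|\min\{1,\omega(\|x_k\|)\}.$$
*Then some $F=\nabla f$ satisfies (3.1), with $F(x_k)=F_k$ and $F'(x_k)=I$ for all $k$.*

*Proof.* Let $\chi$ be a smooth radial function, equal to $1$ near zero and supported in the ball of radius $1/10$. Put
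$$f(x)=\tfrac12\|x\|^2+\sum_kh_k(x),\qquad h_k(x)=\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)(F_k-x_k)^T(x-x_k).$$
The supports are disjoint and can accumulate only at zero, where the $C^2$ norms of the $h_k$ tend to zero. So $f\in C^2$. With $\bar\omega=\min\{1,\omega\}$, concavity gives
$$\|h_k''(x)-h_k''(x')\|\le Cc_2\kappa\,\bar\omega(\|x_k\|)\min\Big\{1,\frac{\|x-x'\|}{\|x_k\|}\Big\}\le Cc_2\kappa\,\bar\omega(\|x-x'\|).$$
At most two terms contribute to $f''(x)-f''(x')$, which proves (3.1) for small $c_2$. $\square$

In both constructions, take $\varepsilon_j$ from Lemma 2.2(b), with $M=141$ and $c$ sufficiently small. The iteration is built in blocks, and the $j$-th block uses $\varepsilon=\varepsilon_j$. All $O$-constants are absolute. To apply Lemma 3.1, it is enough to check the separation of the norms and, for $k$ in block $j$, the bounds
$$\|F_k-x_k\|\le C\varepsilon_j\|x_k\|,\qquad\|x_k\|\ge(\varepsilon_1\cdots\varepsilon_j)^{141}. \tag{3.2}$$
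We work in dimensions two and four, respectively. In higher dimensions, extend the vectors by zero and the matrices by the identity before interpolating.

**Theorem 3.2.** *Suppose that $(D_2)$ fails and $n\ge2$. Then there is $F=\nabla f$ satisfying (3.1), and there are points $x_0$ arbitrarily near zero with $F'(x_0)=I$, such that Broyden's method started from $x_0$ and $B_0=I$ is well defined and has unbounded iterates.*

*Proof.* Let $u_k$ be unit vectors, and let $\theta_k$ be nonzero numbers with $|\theta_k|<1$. Put
$$s_k=\sigma_ku_k,\quad\sigma_{k+1}=\theta_k\sigma_k,\quad B_{k+1}^{-1}=(I+\theta_ku_{k+1}u_k^T)B_k^{-1},\quad F_k=-B_ks_k.$$
Then $B_{k+1}=B_k+F_{k+1}s_k^T/\|s_k\|^2$, which is (1.3). This is the usual product form of the method [12]. We call this a *move* $u_k\to u_{k+1}$ with parameter $\theta_k$. Note that $y_k-s_k=(B_{k+1}-I)s_k$.

Let $p=(1,0)^T$, $v=(0,1)^T$ and $B(a)=I+apv^T$. Every block starts and ends with direction $p$ and a matrix $B(a)$, $0\le a\le2$. Initially $a=0$ and $\sigma_0=1$.

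**Loops.** Let $q=(p+\varepsilon v)/\sqrt{1+\varepsilon^2}$, and let $Q$ have columns $p,q$. Traverse $p\to p\to q\to q\to p$ twice. Each move contributes a factor $I+\theta QEQ^T$, and in each traversal $E$ runs through the four matrix units.

Give the first four moves the parameter $\varepsilon$, and arrange the last four parameters in a matrix $\Theta$. Since
$$(I+QXQ^T)(I+QYQ^T)=I+Q(X+Y+XQ^TQY)Q^T,$$
the total factor is $I+Q(\varepsilon J+\Theta+P(\Theta))Q^T$. Here $J$ is the matrix of ones, and $P=O(\varepsilon^2)$, $P'=O(\varepsilon)$ for $\Theta=O(\varepsilon)$.

By the contraction principle, we can make this factor equal to any $I+QXQ^T$ with $|X_{il}|\le\varepsilon/4$, while keeping $|\Theta_{il}+\varepsilon|\le\varepsilon/2$. As $\varepsilon v=\sqrt{1+\varepsilon^2}\,q-p$, a loop can therefore multiply $B^{-1}$ on the left by any matrix
$$I+\xi_1pp^T+\xi_2pv^T+\xi_3vp^T,\qquad|\xi_i|\le\varepsilon^2/16. \tag{3.3}$$

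**Shifting blocks.** Such a block is one loop, which changes $B(a)$ to $B(a')$ with $|a'-a|\le\varepsilon^2/16$. Throughout it, $B_{k+1}=B(a)+O(\varepsilon)$ and $u_k=p+O(\varepsilon)$. Since $B(a)p=p$,
$$\|y_k-s_k\|\le C\varepsilon\|s_k\|. \tag{3.4}$$

**Ejecting blocks.** Such a block starts at $a=2$. Let $u=(p+v)/\sqrt2$ and $\theta=\varepsilon^2/16$. The matrix $(I+\theta up^T)^{-1}$ has the form (3.3). Perform a loop with this factor, followed by the move $p\to u$ with parameter $\theta$. These steps satisfy (3.4). They lead to an index $l$ with $B_l=B(2)$ and $s_l=h(p+v)$, where $h\ne0$.

For $0<b\le\varepsilon^2/16$, prescribe
$$B_{l+1}=\begin{pmatrix}b&1+b\\0&1\end{pmatrix},\quad B_{l+2}=\begin{pmatrix}1&1+b\\0&1\end{pmatrix},\quad B_{l+3}=\begin{pmatrix}1+\varepsilon b&1+b\\0&1\end{pmatrix},$$
and set $F_{i+1}=(B_{i+1}-B_i)s_i$ and $s_{i+1}=-B_{i+1}^{-1}F_{i+1}$. This gives
$$s_{l+1}=\frac{2h(1-b)}b\,p,\qquad s_{l+2}=-(1-b)s_{l+1},\qquad s_{l+3}=\frac{2h\varepsilon(1-b)^2}{1+\varepsilon b}\,p.$$
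Each difference $B_{i+1}-B_i$ has the form $ws_i^T$, so these are updates (1.3). Their errors $y_i-s_i$ are $2bhp$, $0$ and $\varepsilon bs_{l+2}$. All three are $O(\varepsilon|h|)$.

End the block with a loop with factor $I+\varepsilon bpp^T$. It satisfies (3.4) and produces $B(1+b)$. Choose $b$ so small that $|h|/b\ge10$ and $|h|/b$ is at least four times its value in the preceding ejecting block, if there is one.

**The iterates.** Shift $a$ up to $2$, eject, shift $a$ down to $0$, and repeat forever. Each phase can be completed because $\sum\varepsilon_j^2=\infty$.

Call the indices $l+2$ *far*, and all others *near*. For near $k$, let $x_k=-\sum_{i\ge k}s_i$, where each pair $s_{l+1}+s_{l+2}=2h(1-b)p$ is treated as one term. Put $x_{l+2}=x_{l+1}+s_{l+1}$. Then $x_{k+1}=x_k+s_k$ for all $k$, and
$$x_l=-h(3p+v)+O(\varepsilon|h|),\qquad x_{l+1}=-2hp+O(\varepsilon|h|),\qquad x_{l+2}=\frac{2h}bp+O(|h|).$$
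At all remaining indices, $x_k=-s_k+O(\varepsilon\|s_k\|)$. Since $2/\sqrt{10}<2/3$, the ratio of the norms of successive near points is at most $2/3$. The far points are separated from these and from each other, and tend to infinity.

Along near indices, $F_k-x_k\to0$. Hence
$$F_k-x_k=-\sum_{i\ge k}(y_i-s_i). \tag{3.5}$$
Our error bounds and the geometric decay give the first inequality in (3.2). A block has at most 20 steps, each move has $|\theta_k|\ge\varepsilon^3$, and $\|s_{l+3}\|\ge\varepsilon\|s_l\|$. This gives the second inequality.

Lemma 3.1 now provides $F$. Finally, $B_k=I$ at infinitely many near indices, and each of these can serve as a starting point. $\square$

**Theorem 3.3.** *Suppose that $(D_3)$ fails and $n\ge4$. Then there is $F=\nabla f$ satisfying (3.1), and there are points $x_0$ arbitrarily near zero with $F'(x_0)=I$, such that the BFGS method with $B_0=I$ and $\alpha_k=1$ satisfies*
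$$x_k\to0,\qquad\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}=\frac35.$$
*Every step minimizes $f$ along its line. The same iterates are therefore generated by every member of (1.4) with (E). They are also generated by BFGS with (W), if $\kappa$ is small in terms of $\beta_1$.*

*Proof.* We use a product form of the update (compare [3]). Let $e_k$ be unit vectors with $e_k\perp e_{k+1}$, and let $\theta_k\ne0$. Starting from $Z_0=I$ and $\sigma_0=1$, put
$$Z_{k+1}=Z_k(I+\theta_ke_ke_{k+1}^T),\qquad\sigma_{k+1}=\theta_k\sigma_k,$$
$$B_k=(Z_kZ_k^T)^{-1},\qquad s_k=\sigma_kZ_ke_k,\qquad F_k=-B_ks_k.$$
Again we call this a move $e_k\to e_{k+1}$ with parameter $\theta_k$.

We have $Z_{k+1}^{-T}=Z_k^{-T}(I-\theta_ke_{k+1}e_k^T)$. It follows that
$$F_{k+1}^Ts_k=0,\qquad s_k=\sigma_kZ_{k+1}e_k,\qquad y_k=\sigma_kZ_{k+1}^{-T}e_k,\qquad y_k^Ts_k=s_k^TB_ks_k=\sigma_k^2.$$
Also,
$$Z_k^TB_{k+1}Z_k=I-e_ke_k^T+(e_k-\theta_ke_{k+1})(e_k-\theta_ke_{k+1})^T,$$
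which is the BFGS formula. We shall arrange at every step that
$$Z_{k+1}e_k=e_k+O(\varepsilon),\qquad Z_{k+1}^{-T}e_k=e_k+O(\varepsilon). \tag{3.6}$$

**Transfers.** For orthonormal $e,e'$, let $U(t)=I+te(e')^T$ and $L(t)=I+te'e^T$. With $m=2+\varepsilon^2$, multiplication of $2\times2$ matrices gives
$$U(\varepsilon)L(\varepsilon)U(\varepsilon)=L(\varepsilon/m)U(m\varepsilon)L(\varepsilon/m).$$
Consequently, for $|t|\le\varepsilon$,
$$U(3\varepsilon)L(\varepsilon)U(\varepsilon)L(-\varepsilon/m)U(-m\varepsilon)L(-\varepsilon/m)U(t-2\varepsilon)=U(t).$$
Thus seven moves, alternating between $e$ and $e'$, lead from $e$ to $e'$ and multiply $Z$ on the right by $U(t)$. Their parameters have absolute values in $[\varepsilon/3,3\varepsilon]$. We call this a *transfer* of value $t$. The value zero is allowed.

Let $p_1,p_2,v_1,v_2$ be an orthonormal basis, and put $Z(a)=I+av_1v_2^T$. Every block starts and ends with direction $p_2$ and a matrix $Z(a)$. Initially $a=0$.

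**A block with $a<3/4$.** Put
$$\xi_{\pm}=\frac{p_1\pm\varepsilon v_1}{\sqrt{1+\varepsilon^2}},\qquad\zeta_{\pm}=\frac{p_2\pm\varepsilon v_2}{\sqrt{1+\varepsilon^2}}.$$
For each of the four pairs of signs $(i,l)$, transfer to $\xi_i$ with value zero, and then to $\zeta_l$ with value $il\varepsilon$. Finish with transfers of value zero to $p_1$ and then to $p_2$.

Since $\zeta_l^T\xi_i=0$, the total factor is
$$I+\varepsilon(\xi_+-\xi_-)(\zeta_+-\zeta_-)^T=I+\frac{4\varepsilon^3}{1+\varepsilon^2}v_1v_2^T.$$
So these 70 moves increase $a$ by $4\varepsilon^3/(1+\varepsilon^2)$.

Throughout the block, $Z_{k+1}=Z(a)+O(\varepsilon)$, and $e_k$ is within $O(\varepsilon)$ of $p_1$ or $p_2$. Both vectors are fixed by $Z(a)$ and by $Z(a)^{-T}$. Thus (3.6) holds.

**A block with $a\ge3/4$.** Make the move $p_2\to v_1$ with parameter $\varepsilon/2$. It satisfies (3.6) for the same reason. Then make the move $v_1\to v_2$ with parameter $-a$. The matrix becomes
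$$Z(a)\big(I+\tfrac\varepsilon2p_2v_1^T\big)Z(-a)=I+\tfrac\varepsilon2p_2(v_1-av_2)^T.$$
Now make three transfers: to $p_2$ with value zero, to $(v_1-av_2)/\sqrt{1+a^2}$ with value $-\frac\varepsilon2\sqrt{1+a^2}$, and back to $p_2$ with value zero. This restores $Z=I$. From the second move on we have $Z_{k+1}=I+O(\varepsilon)$, so (3.6) holds.

**The iterates.** Since $\sum\varepsilon_j^3=\infty$, blocks of the second kind occur infinitely often. Their values of $a$ tend to $3/4$.

Put $x_k=-\sum_{i\ge k}s_i$. At a move $v_1\to v_2$, (3.6) gives
$$x_k=-\sigma_k(v_1-av_2+O(\varepsilon)),\qquad x_{k+1}=\sigma_k(av_2+O(\varepsilon)).$$
At these moves $\|x_{k+1}\|/\|x_k\|=a/\sqrt{1+a^2}+O(\varepsilon)$. This is at most $2/3$ and tends to $3/5$. At every other move the ratio is $O(\varepsilon)$. In all cases $\|x_k\|\ge|\sigma_k|/2$.

By (3.6), $y_k-s_k=O(\varepsilon|\sigma_k|)$. Identity (3.5) holds again and gives the first inequality in (3.2). The second holds because a block has at most 70 moves, each with $|\theta_k|\ge\varepsilon^2$.

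Apply Lemma 3.1. As $f$ is convex and $F(x_{k+1})^Ts_k=0$, every step is exact. As $B_k=I$ infinitely often, the starting point may be taken arbitrarily near zero. Dixon's theorem gives the assertion about (1.4).

Finally, $-F(x_k)^Ts_k=y_k^Ts_k\ge(1-\kappa)\|s_k\|^2$, so
$$f(x_{k+1})-f(x_k)\le\Big(1-\frac{1+\kappa}{2(1-\kappa)}\Big)F(x_k)^Ts_k.$$
For small $\kappa$, rule (W) therefore accepts every unit step. $\square$

## 4. Applications

**Example 4.1.** Let $a>0$, and let $\omega$ be a modulus that equals
$$(\log(1/t))^{-a}(\log\log(1/t))^{-b}$$
near zero. The substitution $u=\log(1/t)$ shows that $(D_p)$ holds exactly when $a>1/p$, or when $a=1/p$ and $b>0$.

Take $a=2/5$ and $b=0$. Let $A$ be symmetric positive definite, and put
$$f(x)=\tfrac12x^TAx+\sum_{i=1}^nh(x_i),\qquad h''(t)=\omega(|t|),\quad h(0)=h'(0)=0.$$
At the minimizer, the Hessian satisfies no Hölder, Dini or square-Dini condition. Theorem 2.7 nevertheless gives Q-superlinear convergence of BFGS with (E) or (W) from every starting point. For the same modulus, Theorem 3.2 gives a strongly convex function on whose gradient Broyden's method is not even locally convergent.

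**Example 4.2.** Write the operator of Theorem 3.2 as $x+G(x)$, and take $\kappa<1/5$. Use the divided difference
$$[x,y;G]=\int_0^1G'(y+t(x-y))\,dt.$$
Its norm is at most $\kappa$, and its oscillation is at most $2\kappa$. Theorem 2.2 of [2] applies on every sufficiently large ball, with contraction factor $2\kappa/(1-3\kappa)<1$. So the method of [2] converges from every starting point. If the divided difference is replaced by the update (1.3), there are unbounded orbits that start arbitrarily near the solution. Hence no bound on the oscillation alone, however small, extends that theorem to Broyden's method.

**Remark 4.3.** The orbits in Section 3 start from specially chosen points, and we make no claim about typical starting points. We have not proved the necessity of $(D_3)$ in dimensions below four, nor for the DFP method with unit steps.

## References

[1] N. T. An, *Secant acceleration of DC iterations*, arXiv:2612.00895 (2026).

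[2] I. K. Argyros and H. Ren, *On the convergence of a Newton-like method under weak conditions*, Commun. Korean Math. Soc. **26** (2011).

[3] K. W. Brodlie, A. R. Gourlay and J. Greenstadt, *Rank-one and rank-two corrections to positive definite matrices expressed in product form*, J. Inst. Math. Appl. **11** (1973), 73–82.

[4] C. G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comp. **19** (1965), 577–593.

[5] C. G. Broyden, J. E. Dennis and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl. **12** (1973), 223–245.

[6] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. **26** (1989), 727–739.

[7] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. **28** (1974), 549–560.

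[8] L. C. W. Dixon, *Quasi-Newton algorithms generate identical points*, Math. Programming **2** (1972), 383–387.

[9] R. Fletcher, *A new approach to variable metric algorithms*, Comput. J. **13** (1970), 317–322.

[10] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal. **24** (1987), 684–705.

[11] A. Griewank, *The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients*, Math. Programming **50** (1991), 141–175.

[12] C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, 1995.

[13] M. J. D. Powell, *On the convergence of the variable metric algorithm*, J. Inst. Math. Appl. **7** (1971), 21–36.

[14] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, Nonlinear Programming, SIAM–AMS Proc. **9**, Amer. Math. Soc., Providence, 1976, 53–72.
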